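\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathscr{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the convergence rate of the sequential scale estimator
in rough stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Han \& Schied, 2025, \textit{SIAM J.\ Financial Math.}\ 16], the sequential
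scale estimator $\cR^s_n$ was shown to recover the Hurst parameter $H$ of a
drifted fractional Brownian motion $X$ from the antiderivative of $g\circ X$,
with almost sure error $\cO(\sqrt n\,2^{-(\frac H2\wedge\frac14)n})$. We give a
short, self-contained proof of this theorem, based on one variance bound and one
telescoping sum. It needs no concentration inequality, no spectral estimate for
covariance matrices, no exact modulus of continuity, and no change of measure.
The same argument allows more general drifts and gives the error
$\cO(2^{-\gamma n})$ for every $\gamma<H\wedge\frac12$, which nearly doubles the
exponent.
\end{abstract}

\section{Introduction and statement of the main result}

Let an asset price follow $dS_t=\sigma_tS_t\,dB_t$, where $B$ is a Brownian
motion. In the rough fractional stochastic volatility model of Gatheral, Jaisson
and Rosenbaum \cite{GJR}, the process $\log\sigma$ is a fractional
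Ornstein--Uhlenbeck process with a small Hurst parameter $H$. Prices give access
to $\sigma$ only through the integrated variance
$\langle\log S\rangle_t=\int_0^t\sigma_s^2\,ds$, and errors made in
reconstructing $\sigma$ can themselves look like roughness \cite{ContDas}.
Estimators of $H$ that account for the indirect observation have been developed
by Bolko et al.~\cite{Bolko}, Fukasawa et al.~\cite{Fukasawa}, and Chong et
al.~\cite{Chong}.

This note concerns the pathwise estimator of Han and Schied \cite{HSDerivative}.
For a function $y\in C[0,1]$, which plays the role of the integrated variance,
they set
\begin{equation}\label{eq vartheta}
\vartheta_{n,k}:=2^{3n/2+3}\left(y\Big(\frac{4k}{2^{n+2}}\Big)
-2y\Big(\frac{4k+1}{2^{n+2}}\Big)+2y\Big(\frac{4k+3}{2^{n+2}}\Big)
-y\Big(\frac{4k+4}{2^{n+2}}\Big)\right)
\end{equation}
for $0\le k<2^n$ and, whenever these numbers are not all zero,
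\begin{equation}\label{eq Rhat}
\wh\cR_n(y):=1-\frac1n\log_2\sqrt{\sum_{k=0}^{2^n-1}\vartheta_{n,k}^2}.
\end{equation}
The value of $\wh\cR_n(y)$ depends on the unit in which $y$ is measured. They
remove this dependence by choosing the unit in which consecutive estimates agree
best.

\begin{definition}[\cite{HSDerivative}]\label{def estimator}
Let $m\in\bN$, $\alpha_0>0$ and $\alpha_1,\dots,\alpha_m\ge0$. For $n\ge m+2$,
the \emph{sequential scale estimator} is $\cR^s_n(y):=\wh\cR_n(\eta^s_ny)$, where
\begin{equation}\label{eq argmin}
\eta^s_n:=\operatorname*{arg\,min}_{\eta>0}\sum_{k=n-m}^n\alpha_{n-k}
\Big(\wh\cR_k(\eta y)-\wh\cR_{k-1}(\eta y)\Big)^2.
\end{equation}
\end{definition}

Let $W^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, that
is, a continuous centered Gaussian process with covariance
$\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. We consider
\begin{equation}\label{eq X}
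X_t:=x_0+W^H_t+\int_0^t\xi_s\,ds,\qquad 0\le t\le1,
\end{equation}
where $\xi$ is a measurable process with the following property.
\begin{itemize}
\item For $H\le1/2$, almost every path of $\xi$ belongs to $L^2[0,1]$.
\item For $H>1/2$, almost every path of $\xi$ is H\"older continuous with
exponent $H-1/2$.
\end{itemize}
The main result of Han and Schied in \cite[Theorem 1.2]{HSRate} is the bound
\eqref{eq old rate} below. We prove it in the following stronger form.

\begin{theorem}\label{thm main}
Let $X$ be as in \eqref{eq X}, let $g\in C^2(\bR)$ be such that
\begin{equation}\label{eq positive}
\int_0^1g'(X_s)^2\,ds>0\qquad\bP\text{-a.s.},
\end{equation}
and put $Y_t:=\int_0^tg(X_s)\,ds$. Fix $m$ and $\alpha_0,\dots,\alpha_m$ as in
Definition~\ref{def estimator}, and let $0<\gamma<H\wedge\frac12$. Then, with
probability one, $\cR^s_n(Y)$ is well defined for all large $n$ and
\begin{equation}\label{eq new rate}
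|\cR^s_n(Y)-H|=\cO\big(2^{-\gamma n}\big).
\end{equation}
In particular, the choice $\gamma=\frac H2\wedge\frac14$ shows that, with
probability one,
\begin{equation}\label{eq old rate}
|\cR^s_n(Y)-H|=\cO\Big(\sqrt n\cdot2^{-(\frac H2\wedge\frac14)n}\Big).
\end{equation}
\end{theorem}

\begin{remark}
In \cite{HSRate}, the drift $\xi$ is progressively measurable, bounded if
$H<1/2$, and H\"older continuous with an exponent above $2H-1$ if $H>1/2$. These
conditions imply ours. No condition is listed there for $H=1/2$, but
\cite[Proposition 2.2 and Remark 2.9]{HSDerivative} quotes the theorem with
bounded drift in that case, which we also cover. Remark~\ref{rem half} shows
that some condition is needed. The model of \cite{GJR} corresponds to
$\xi_s=\rho(\mu-X_s)$ and $g(x)=e^{2x}$.
\end{remark}

The proof in \cite{HSRate} splits the coefficients of level $2n$ into $2^n$
blocks and controls all blocks simultaneously by a Gaussian concentration
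inequality. It draws on \cite{HSDerivative} for a bound on the spectral norm of
the covariance matrices, for a mean value expansion of the coefficients, and for
the passage from $\wh\cR_n$ to $\cR^s_n$. It also uses the exact modulus of
continuity of $W^H$, and it removes the drift by the absolute continuity theorem
of \cite{HSGirsanov}.

We keep the overall plan of \cite{HSRate}, which is to linearize $g$ locally and
to identify a multiple of $\int_0^1g'(X_s)^2\,ds$ as the limit of the rescaled
sums $\sum_k\vartheta_{n,k}^2$. Two changes shorten the argument. First, we write
$\vartheta_{n,k}$ as an integral against a step function that annihilates affine
functions. The covariances, the nonlinearity and the drift can then all be
handled by Taylor approximation. Second, we expand the weight $g'(X)^2$ over all
dyadic scales and add up the block errors instead of taking their maximum. It is
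then enough to bound their expectations. Only two textbook facts about Gaussian
processes are used: the paths of $W^H$ are almost surely H\"older continuous on
$[0,1]$ with every exponent below $H$, and
\begin{equation}\label{eq wick}
\Cov(U^2,V^2)=2\Cov(U,V)^2\qquad\text{for every centered Gaussian pair }(U,V).
\end{equation}

The individual techniques are not new. Almost sure limits of Gaussian quadratic
variations were derived from variance bounds by Gladyshev \cite{Gladyshev}, and
the decorrelating effect of vanishing moments is known from Tewfik and Kim
\cite{TewfikKim} and Istas and Lang \cite{IstasLang}. The telescoping sum is a
dyadic form of the estimate behind Young's integral \cite{Young}. Pathwise
integration was used to pass from unweighted to weighted random sums by
Corcuera, Nualart and Podolskij \cite{CNP} and by Liu and Tindel
\cite{LiuTindel}. The result closest to our Lemma~\ref{lemma weighted} that we
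know of is due to Blessing, Crisan and Lang
\cite[Propositions 25 and 29]{BCL}. For $H>1/2$, they bound weighted quadratic
variations on a single event of probability one for a whole class of H\"older
weights. From this they obtain every exponent below $1/2$ for a different
estimator of $H$, based on direct observations of a Young integral with drift.
None of these results is assumed below.

\section{Proof of Theorem \ref{thm main}}

Fix $0<\gamma<H\wedge\frac12$. Constants implied by $\cO$ may depend on the
sample path, but never on $n$ or $k$. We write $t_{n,k}:=k2^{-n}$ and
$I_{n,k}:=[t_{n,k},t_{n,k+1})$. Let $\psi$ equal $8$ on $[\frac14,\frac34]$ and
$-8$ on the rest of $[0,1]$, so that
\begin{equation}\label{eq moments}
\int_0^1\psi(u)\,du=\int_0^1u\,\psi(u)\,du=0.
\end{equation}
For $f\in C[0,1]$ and $0\le k<2^n$, put
\[
c_{n,k}(f):=2^{Hn}\int_0^1\psi(u)\,f\Big(\frac{k+u}{2^n}\Big)\,du.
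\]
By \eqref{eq moments},
\begin{equation}\label{eq affine}
|c_{n,k}(f)|\le8\cdot2^{Hn}\sup_{I_{n,k}}|f-p|\qquad
\text{for every affine function }p.
\end{equation}
Integrating over the three intervals on which $\psi$ is constant shows that the
coefficients \eqref{eq vartheta} of $Y$ are
$\vartheta_{n,k}=2^{(1/2-H)n}c_{n,k}(g\circ X)$. So, for $\eta>0$, the definition
\eqref{eq Rhat} reads
\begin{equation}\label{eq Q}
\wh\cR_n(\eta Y)=H-\frac{\log_2(\eta Q_n)}n,\qquad\text{where}\quad
Q_n:=\bigg(2^{-n}\sum_{k=0}^{2^n-1}c_{n,k}(g\circ X)^2\bigg)^{1/2}.
\end{equation}
Our task is to show that $Q_n$ converges to a positive limit at the rate
$2^{-\gamma n}$. With $Z_{n,k}:=c_{n,k}(W^H)$, the steps are as follows.
\begin{itemize}
\item Lemma~\ref{lemma variance} bounds the fluctuations of sums of the
$Z_{n,k}^2$.
\item Lemma~\ref{lemma weighted} inserts a H\"older continuous weight into these
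sums.
\item Lemma~\ref{lemma Q} reduces $Q_n^2$ to the sum with weight $g'(X)^2$.
\end{itemize}

\begin{lemma}\label{lemma variance}
There are constants $\tau_H,C_H>0$ such that, for all $n$ and all
$J\subset\{0,\dots,2^n-1\}$,
\[
\bE\,\bigg|\sum_{k\in J}\big(Z_{n,k}^2-\tau_H\big)\bigg|\le C_H\sqrt{|J|}.
\]
\end{lemma}

\begin{proof}
The $Z_{n,k}$ are jointly Gaussian and centered. Since $\int_0^1\psi=0$, the
covariance of $W^H$ gives $\bE[Z_{n,k}Z_{n,l}]=r(k-l)$, where
\[
r(k):=-\frac12\int_0^1\!\!\int_0^1\psi(u)\psi(v)\,|k+u-v|^{2H}\,du\,dv.
\]
For $|k|\ge2$, Taylor's formula expresses $|k+u-v|^{2H}$ as a polynomial of
degree at most three in $u-v$ plus a remainder $\cO(|k|^{2H-4})$, uniformly in
$u,v\in[0,1]$. Each monomial $u^iv^j$ of this polynomial has $i\le1$ or $j\le1$,
so it contributes nothing, by \eqref{eq moments}. Hence $r(k)=\cO(k^{-2})$ and
$C_H^2:=2\sum_{k\in\bZ}r(k)^2$ is finite. Put $\tau_H:=r(0)$. The sum in the
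statement is then centered, and by \eqref{eq wick} its variance is
$2\sum_{k,l\in J}r(k-l)^2\le C_H^2|J|$. This gives the asserted bound.

To see that $\tau_H>0$, note that by scaling
$|z|^{2H}=\kappa\int_0^\infty(1-\cos\lambda z)\lambda^{-1-2H}\,d\lambda$ for some
$\kappa>0$. Fubini's theorem and $\int_0^1\psi=0$ yield
\[
r(0)=\frac\kappa2\int_0^\infty\bigg|\int_0^1\psi(u)e^{\mathrm i\lambda u}\,du\bigg|^2
\frac{d\lambda}{\lambda^{1+2H}}>0.\qedhere
\]
\end{proof}

The null set in the next lemma does not depend on the weight $f$. We may
therefore apply the lemma to weights that depend on the path of $W^H$ in any way.

\begin{lemma}\label{lemma weighted}
Let $\gamma<\beta\le\frac12$. With probability one, every $\beta$-H\"older
continuous $f:[0,1]\to\bR$ satisfies
\begin{equation}\label{eq weighted}
2^{-n}\sum_{k=0}^{2^n-1}f(t_{n,k})Z_{n,k}^2
=\tau_H\int_0^1f(t)\,dt+\cO\big(2^{-\gamma n}\big),
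\end{equation}
where the implied constant may depend on $f$.
\end{lemma}

\begin{proof}
Define step functions on $[0,1)$ by $h_n:=Z_{n,k}^2-\tau_H$ on $I_{n,k}$ and
$f_j:=f(t_{j,i})$ on $I_{j,i}$, and let $f_{-1}:=0$. The left-hand side of
\eqref{eq weighted} equals $\tau_H\int_0^1f_n+\int_0^1f_nh_n$, and
$\sup|f_n-f|=\cO(2^{-\beta n})$. It remains to bound $\int_0^1f_nh_n$.

Write $f_n=\sum_{j=0}^n(f_j-f_{j-1})$. The $j^{\text{th}}$ term is constant on
each $I_{j,i}$, and its absolute value is at most $C_f2^{-\beta j}$, where $C_f$
is the $\beta$-H\"older norm of $f$. Therefore
\[
\bigg|\int_0^1f_nh_n\bigg|\le C_fD_n,\qquad\text{where}\quad
D_n:=\sum_{j=0}^n2^{-\beta j}\sum_{i=0}^{2^j-1}\bigg|\int_{I_{j,i}}h_n\bigg|.
\]
The random variable $D_n$ does not involve $f$. Each $I_{j,i}$ consists of
$2^{n-j}$ intervals $I_{n,k}$, so Lemma~\ref{lemma variance} gives
$\bE|\int_{I_{j,i}}h_n|\le C_H2^{-n}2^{(n-j)/2}$. As $\beta\le\frac12$,
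\[
\bE[D_n]\le C_H\sum_{j=0}^n2^{-\beta j}\,2^{-(n-j)/2}\le C_H(n+1)2^{-\beta n}.
\]
Thus $\sum_n2^{\gamma n}D_n$ has finite expectation, and so
$D_n=\cO(2^{-\gamma n})$ almost surely.
\end{proof}

The rest of the proof is pathwise.

\begin{lemma}\label{lemma Q}
With probability one, $Q_n=Q+\cO(2^{-\gamma n})$, where
$Q:=\big(\tau_H\int_0^1g'(X_t)^2\,dt\big)^{1/2}>0$.
\end{lemma}

\begin{proof}
We first show that $A_t:=\int_0^t\xi_s\,ds$ satisfies
\begin{equation}\label{eq drift}
\sum_{k=0}^{2^n-1}c_{n,k}(A)^2=\cO(1).
\end{equation}
If $H\le1/2$, we use \eqref{eq affine} with the constant $p=A_{t_{n,k}}$. The
Cauchy--Schwarz inequality gives
$c_{n,k}(A)^2\le64\cdot2^{(2H-1)n}\int_{I_{n,k}}\xi_s^2\,ds$, and we sum over
$k$. If $H>1/2$, we take for $p$ the tangent to $A$ at $t_{n,k}$. Then
$|A-p|=\cO(2^{-(H+1/2)n})$ on $I_{n,k}$, so $c_{n,k}(A)^2=\cO(2^{-n})$. This
proves \eqref{eq drift}.

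Next, let $a:=(H+\gamma)/2\in(\gamma,H)$. The path $A$ is $\frac12$-H\"older
continuous if $H\le1/2$ and Lipschitz continuous otherwise, so $X$ is almost
surely $a$-H\"older continuous. As $g''$ is bounded on the range of $X$, Taylor's
formula gives, uniformly in $t\in I_{n,k}$,
\[
g(X_t)=g(X_{t_{n,k}})+g'(X_{t_{n,k}})\big(X_t-X_{t_{n,k}}\big)
+\cO\big(2^{-(H+\gamma)n}\big).
\]
Since $c_{n,k}$ is linear and vanishes on constants, it follows that
\[
c_{n,k}(g\circ X)=g'(X_{t_{n,k}})\big(Z_{n,k}+c_{n,k}(A)\big)
+\cO\big(2^{-\gamma n}\big).
\]
The path $g'(X)$ is bounded, so the triangle inequality in $\bR^{2^n}$ and
\eqref{eq drift} yield
\[
Q_n=\bigg(2^{-n}\sum_{k=0}^{2^n-1}g'(X_{t_{n,k}})^2Z_{n,k}^2\bigg)^{1/2}
+\cO\big(2^{-n/2}\big)+\cO\big(2^{-\gamma n}\big).
\]
The function $f:=g'(X)^2$ is $a$-H\"older continuous because
$(g')^2\in C^1(\bR)$. By Lemma~\ref{lemma weighted} with $\beta=a\wedge\frac12$,
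the expression under the square root is $Q^2+\cO(2^{-\gamma n})$. Finally, $Q>0$
by \eqref{eq positive}, and the inequality $|\sqrt x-Q|\le|x-Q^2|/Q$ for $x\ge0$
gives the claim.
\end{proof}

It remains to solve the least squares problem \eqref{eq argmin}. This step
corresponds to \cite[Proposition 2.7(d)]{HSDerivative}, and we carry it out
directly.

\begin{proof}[Proof of Theorem \ref{thm main}]
Fix a path for which Lemma~\ref{lemma Q} holds. For large $k$ we have $Q_k>0$ and
$\varepsilon_k:=\log_2(Q_k/Q)=\cO(2^{-\gamma k})$. In terms of the variable
$z:=\log_2(\eta Q)\in\bR$, formula \eqref{eq Q} becomes
$\wh\cR_k(\eta Y)=H-(z+\varepsilon_k)/k$. Hence
\[
\wh\cR_k(\eta Y)-\wh\cR_{k-1}(\eta Y)=\frac{z-b_k}{k(k-1)},\qquad\text{where}\quad
b_k:=(k-1)\varepsilon_k-k\varepsilon_{k-1}=\cO\big(k2^{-\gamma k}\big).
\]
For large $n$, problem \eqref{eq argmin} thus asks us to minimize
$\sum_{k=n-m}^nw_k(z-b_k)^2$, with weights $w_k\ge0$ and $w_n>0$. The unique
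minimizer $z_n$ is a weighted average of $b_{n-m},\dots,b_n$. Since $m$ is fixed,
$z_n=\cO(n2^{-\gamma n})$, and
\[
\cR^s_n(Y)-H=-\frac{z_n+\varepsilon_n}{n}=\cO\big(2^{-\gamma n}\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem half}
For $H=1/2$, mere integrability of $\xi$ is not enough even for
\eqref{eq old rate}. Take $g(x)=x$ and $A_t=t^{1/10}$. Then
$c_{n,k}(A)=2^{2n/5}d_k$, where $d_k:=\int_0^1\psi(u)(k+u)^{1/10}\,du$. Direct
evaluation gives $d_0>0$, and \eqref{eq moments} gives $d_k=\cO(k^{-19/10})$. We
have
\[
Q_n^2=2^{-n}\sum_{k<2^n}Z_{n,k}^2+2^{1-3n/5}\sum_{k<2^n}d_kZ_{n,k}
+2^{-n/5}\sum_{k<2^n}d_k^2.
\]
The first term is $\tau_H+\cO(2^{-n/4})$ almost surely, by
Lemma~\ref{lemma weighted}. The second has $L^1$-norm $\cO(2^{-3n/5})$ and is
therefore $\cO(2^{-n/4})$ almost surely. Hence $2^{n/5}\varepsilon_n$ tends to
some $c>0$, and $2^{k/5}b_k/k\to c(1-2^{1/5})<0$. It follows that
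$\liminf_n2^{n/5}(\cR^s_n(Y)-H)>0$ almost surely, so \eqref{eq old rate} fails.
\end{remark}

\end{document}
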